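# Uniform Reconstruction with LDPC Codes over Real Numbers at Nearly Minimal Expansion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-density parity-check (LDPC) codes over the real numbers give compressed sensing matrices with a fixed number j of non-zero entries per column. Zhang and Pfister conjectured that these matrices allow efficient reconstruction of all δn-sparse signals with an oversampling ratio of order δ^(−2/j). In this paper, we show that suitable random edge weights reduce the ratio to δ^(−1/(j−1)), up to logarithmic factors, for every fixed j ≥ 3. No matrix with column weight j has a better exponent under any decoder. The signals may have arbitrary signs and magnitudes, and the graph needs only few short cycles and expansion by a factor slightly greater than one. For fixed degrees, the decoder takes polynomial time in exact real arithmetic, although its constants are very large.**

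## I. Introduction

Compressed sensing (CS) recovers a k-sparse signal of dimension n from m < n linear measurements. The measurement matrix can be read as the parity-check matrix of a code over the real numbers, and reconstruction is then syndrome decoding. Zhang and Pfister [18] used this view to analyze (j,l) regular LDPC codes under the verification decoders of Luby and Mitzenmacher [12].

Their theorems concern typical signals. For *uniform reconstruction*, where one matrix must handle all signals with $k=\delta n$ non-zero entries, they conjectured that the first verification decoder (LM1) succeeds for $\delta<\frac12(l-1)^{-j/(j-2)}$. The corresponding oversampling ratio $m/k$ has order $\delta^{-2/j}$. They later established this scaling by a stopping set analysis, assuming no false verification [19]. That assumption cannot be dropped for LM1, because two signal entries can be chosen to cancel in a check.

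The exponent $2/j$ comes from the graph alone. A code over the real numbers also has edge weights, and these have magnitudes. We ask how far an efficient uniform decoder can go if the magnitudes are designed to help it.

The answer is that it reaches the exponent $1/(j-1)$ of exhaustive search. For example, with $j=3$, the recoverable fraction grows from the conjectured order $l^{-3}$ to order $l^{-2}/\ln^3 l$. No matrix with three entries per column can exceed order $l^{-2}\ln l$.

Widely spread weights play two roles. First, many checks are dominated by a single term, even on a stopping set. Local computations therefore give short lists of candidate values from which a good approximation of the signal can be assembled. Second, a check can sum to nearly zero only if its two largest terms have similar sizes. Random weights allow few such ties, and this lets a linear program select from the lists.

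## II. Background

### A. Problem Statement

The decoder observes $s=\Phi x+w$, where $\Phi\in\mathbb R^{m\times n}$ and $w$ is noise. Let $x_{[k]}$ be $x$ with all but its $k$ largest entries in magnitude set to zero. For an exponent $p\in(0,1)$ fixed below, we abbreviate
$$\|x\|=\|x\|_p^p=\sum_v|x_v|^p .$$
This quantity obeys the triangle inequality. Arithmetic operations, comparisons and evaluations of $|\cdot|^p$ each count as one operation. The degrees are fixed as $n\to\infty$, and w.h.p. means with probability tending to one.

The Tanner graph $G$ joins variable $v$ to check $a$ when $\Phi_{av}\ne0$. Neighborhoods are denoted by $\partial$. The graph is a *$(K,\beta)$ expander* if $|\partial X|\ge\beta|X|$ for each set $X$ of at most $K$ variables. Integrating over level sets then gives
$$\sum_a\max_{v\in\partial a}f(v)\ge\beta\sum_v f(v) \tag{1}$$
for every $f\ge0$ with at most $K$ non-zero values.

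### B. Connections with Earlier Work

For $1\le\beta<j-1$, the usual union bound on random graphs turns a decoder that needs expansion $\beta$ into an oversampling ratio of order $\delta^{-1/(j-\beta)}$. The conjecture in [18] corresponds to $\beta=j/2$.

The published efficient uniform decoders for signed signals that we know of need more. The iterative methods in [16], [9] use $\beta\ge3j/4$, and the analysis of basis pursuit in [4] uses $\beta>5j/6$. Results from coding theory lower this to about $2j/3$ [7], [6], [14], which gives an exponent near $3/j$. See [5] for later improvements in the decoding radius.

The closest work is by Khajehnejad, Dimakis, Xu and Hassibi [10]. They observe that $\beta\ge1$ is necessary for any decoder. They also show that, with perturbed edge weights, it suffices for efficient recovery of *non-negative* signals. Their argument relies on the absence of cancellation. We treat arbitrary real signals at any fixed $\beta>1$.

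Several ingredients have earlier sources. Passing lists of values comes from [17], and the local linear program (LP) from [8]. Fractional matchings appear in its analysis in [7], and graph covers in [15]. Heavy-tailed weights are used for non-uniform recovery in [11]. The outer loop follows [13]. One step of Lemma 1 adapts the cuts in homology covers used in [3].

### C. The Code Ensemble

All Tanner graphs in our construction are simple and $(j,l)$ regular, with $3\le j<l$ and $m=jn/l$. A sequence of such graphs is *locally sparse* if the following hold.

1. For some $c_1>0$, every connected subgraph with at most $c_1\ln n$ nodes has at most one cycle.
2. For every fixed $g$, only $o(\ln n)$ edges lie on cycles shorter than $g$.

Graphs of girth $\Omega(\ln n)$ qualify. Random $(j,l)$ regular graphs qualify w.h.p. by the standard first-moment bounds. Indeed, for $t=O(\ln n)$, the expected number of $t$-cycles is at most $C^t$, and that of minimal connected $t$-node subgraphs with two cycles is at most $C^t/n$, where $C=C(j,l)$.

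Given integers $B$ and $Q$, each edge receives the weight
$$\Phi_{av}=B^{\xi_{av}},\qquad \xi_{av}\text{ i.i.d. uniform on }\{1,\dots,Q\}. \tag{2}$$

## III. Main Results

### A. Thresholds for Uniform Reconstruction

**Theorem 1:** Fix $\eta\in(0,\frac12]$ and $\kappa\in(0,1)$. Take a locally sparse sequence of $(j,l)$ regular $(\kappa n,1+\eta)$ expanders, and let $k=\lfloor10^{-5}\eta^3\kappa n\rfloor$. There are constants $B,Q,p,C$, independent of $n$, and a deterministic decoder such that the following hold w.h.p. over the weights (2).

(a) For all $x$ and $w$, the estimate after $t$ iterations satisfies
$$\|\hat x-x\|\le2^{-t}\|x\|+C\big(\|x-x_{[k]}\|+\|w\|\big).$$
Each iteration takes $O(n\log n)$ operations.

(b) With added least-squares steps, every $k$-sparse $x\in\mathbb R^n$ is recovered exactly from $\Phi x$. The number of operations is polynomial in $n$, uniformly in $x$.

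The proof occupies Sections III-B to III-F.

**Theorem 2:** There is an absolute constant $c>0$ with the following property. For $3\le j<l$ and $\eta\in(0,\frac12]$, a random $(j,l)$ regular graph with the weights of Theorem 1 achieves (w.h.p.) polynomial-time uniform reconstruction for all
$$\delta<\delta^*=c\,\eta^3\,j\,l^{-1-1/(j-2-\eta)} .$$
The oversampling ratio at $\delta^*$ is $c^{-1}\eta^{-3}l^{1/(j-2-\eta)}$.

*Proof:* It suffices to show $(K,1+\eta)$ expansion for $K=2^{-14}m\,l^{-1/(j-2-\eta)}$. We use the configuration model, which is simple with probability bounded away from zero.

Expose the edges of a set of $t\le K$ variables one at a time. If the set fails to expand, at least $(j-1-\eta)t$ edges land on a previously seen check while fewer than $3t/2$ checks have been seen. Each such event has conditional probability at most $3t/m$. Hence some set of size $t$ fails with probability at most
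$$\binom nt2^{jt}\Big(\frac{3t}m\Big)^{(j-1-\eta)t}\le\Big[e2^jl\Big(\frac{3t}m\Big)^{j-2-\eta}\Big]^t\le\Big[\tfrac12\sqrt{t/K}\Big]^t .$$
The last step uses $j-2-\eta\ge j/6\ge\frac12$. The sum over $t$ is $O(K^{-1/2})$. ■

**Corollary 1:** For fixed $j\ge3$ and large $l$, the choice $\eta=1/\ln l$ gives $\delta^*=\Theta(l^{-(j-1)/(j-2)}/\ln^3l)$. The oversampling ratio is $O\big((\delta^*)^{-1/(j-1)}\ln^3\frac1{\delta^*}\big)$.

*Proof:* Use $\frac1{j-2}\le\frac1{j-2-\eta}\le\frac1{j-2}+2\eta$. ■

**Corollary 2:** For large $l$, the choice $\eta=\frac12$ and $j=\lceil\ln l\rceil+3$ gives uniform reconstruction with an oversampling ratio of at most $8e/c$.

The next bound shows that $\delta^*$ in Corollary 1 is optimal within a factor $O(\ln^4l)$. It adapts a dense-subhypergraph argument of Alon and Feige [1] and is included for completeness.

**Theorem 3:** Fix $j\ge3$. Let $\Phi$ be any $m\times n$ matrix with $n\ge6m$ and at most $j$ non-zero entries per column. Put $\rho=(6m/n)^{1/(j-2)}$. Then some $O((\rho m+1)\ln(2/\rho))$ columns are dependent. In particular, if $m/n=j/l$ and $n\to\infty$, uniform reconstruction by any decoder requires $\delta=O(l^{-(j-1)/(j-2)}\ln l)$.

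*Proof:* We may assume $m\ge j$. For each column, choose $j$ rows containing its support and call two of them its ends. A random set $U$ of $\min(m,\lceil\rho m\rceil+j)$ rows contains the other $j-2$ with probability at least $\rho^{j-2}$. Fix $U$ so that this happens for at least $6m$ columns, and view these columns as edges between their ends. Repeatedly deleting nodes of degree at most two leaves a multigraph with at least $4m$ edges and minimum degree at least three.

Let $h=\lceil\log_2(2/\rho)\rceil$. Take a maximal family of node-disjoint cycles of length at most $2h+1$, counting double edges as cycles. Then take a maximal set $Z$ of nodes whose radius-$h$ balls avoid these cycles and each other. These balls are trees, so $|Z|\le m2^{-h}\le\rho m$. Every node is within distance $2h$ of $Z$ or a chosen cycle.

Assign to each cycle node the next edge around its cycle. Assign to every other node outside $Z$ the first edge of a shortest path to $Z$ or the cycles. The assigned edges are distinct, and following them from any node visits at most $4h+1$ nodes.

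Choose $|U|+|Z|+1\le3m$ unassigned edges, and follow assigned edges from both ends of each. If $V$ is the set of visited nodes, we have collected at least $|V|+|U|+1$ columns supported on $V\cup U$. They are dependent, and there are at most $(|U|+|Z|+1)(8h+3)$ of them. ■

### B. The Decoder

The decoder maintains a $k$-sparse estimate $\hat x$, initially zero. One iteration computes $\sigma=s-\Phi\hat x$ and performs three steps. The constants $N$ and $\mu$ are fixed in Section III-C.

*Step 1 (lists).* Start with $\mathcal L_v=\{0\}$. In each of $N$ rounds, add to $\mathcal L_v$ all numbers
$$\Phi_{av}^{-1}\Big(\sigma_a-\sum_{u\in\partial a\setminus v}\Phi_{au}z_u\Big), \tag{3}$$
where $a\in\partial v$ and each $z_u$ comes from the previous round's list. The final lists have size at most a constant $L=L(j,l,N)$.

*Step 2 (selection).* The unknowns of the LP are a distribution $P_v$ on each $\mathcal L_v$, a distribution $P_a$ on each $\prod_{v\in\partial a}\mathcal L_v$ with marginals $P_v$, and flows $\phi_{av}(\mathbf z)\ge0$. The remaining constraints are
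$$\sum_vP_v(z_v\ne0)\le2k, \tag{4}$$
$$\sum_{v\in\partial a}\phi_{av}(\mathbf z)\le P_a(\mathbf z)\quad\text{for all }a,\mathbf z, \tag{5}$$
$$\sum_{a\in\partial v}\ \sum_{\mathbf z:z_v=b}\phi_{av}(\mathbf z)\ge(1+\eta)P_v(b)\quad\text{for all }v\text{ and }b\in\mathcal L_v\setminus\{0\}. \tag{6}$$
The flows are a local certificate that the support expands. The objective is
$$R=\sum_aE_{P_a}\Big|\sigma_a-\sum_{v\in\partial a}\Phi_{av}z_v\Big|^p .$$
Find a feasible point with $R\le R_{\min}+\mu\|\sigma\|$.

*Step 3 (update).* Let $\hat z_v\in\mathcal L_v$ minimize $E_{P_v}|z_v-\hat z_v|^p$. Replace $\hat x$ by $(\hat x+\hat z)_{[k]}$.

### C. Expansion in Graph Covers

Let $\epsilon=\eta/20$. A real edge labeling $\xi'$ defines a cover of $G$ in which the variable point $(v,\lambda)$ is joined to the check point $(a,\lambda+\xi'_{av})$, for all $\lambda\in\mathbb R$. We call $\lambda$ the height. It will represent a logarithmic magnitude, so two variable points with a common neighbor represent a tie. A set of variable points is *$M$-thin* if it has at most $M$ points over each variable.

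**Lemma 1:** For a locally sparse sequence and each $M$, there is $\gamma_M\in(0,\frac12)$ such that the following holds w.h.p. for any fixed $Q\ge1/\gamma_M$. For every $\xi'$ with $\max|\xi'_{av}-\xi_{av}|\le\gamma_MQ$, and every $f\ge0$ with $M$-thin support,
$$\sum_{(a,\lambda)}\Big[\sum_{v\in\partial a}f(v,\lambda-\xi'_{av})-\max_{v\in\partial a}f(v,\lambda-\xi'_{av})\Big]\le(1+\epsilon)\sum f . \tag{7}$$

*Proof:* By integration over level sets, it suffices to treat the indicator of an $M$-thin set $X$. The claim is then $|\partial X|\ge(j-1-\epsilon)|X|$ in the cover.

Suppose that $X$ violates this, and let $\Gamma$ be the graph on $X\cup\partial X$. We may assume that $\Gamma$ is connected. With $h=|X|$, its cycle space has dimension
$$jh-h-|\partial X|+1>\epsilon h+1 .$$
The projection $\Gamma\to G$ is locally injective, so it is injective on fundamental groups. Its image therefore has at least two cycles, and local sparsity gives $h\ge c_1\ln n/(j+1)$.

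Orient edges from variables to checks. Each signed cycle of $\Gamma$ projects to a vector indexed by the edges of $G$. Let $W$ be the span of these vectors and $d=\dim W$. Heights return to their starting value around a cycle, so $\xi'\perp W$. We claim that, for large $n$,
$$d\ge\epsilon h/(4M). \tag{8}$$

Put $\alpha=\epsilon/(4j)$, and fix $g$ with $jM(1-\alpha)^g\le\epsilon/4$. Choose a set $E_1$ of $d$ edges of $G$ on which no non-zero vector of $W$ vanishes identically. Let $E_2$ be the set of edges on cycles shorter than $g$. Delete from $\Gamma$ all edges over $E_1\cup E_2$. Every remaining cycle projects to zero.

If two distinct points over the same variable are still connected, all paths between them now have the same projection. This projection is a circulation in $G$ that avoids $E_2$. It is non-zero, because its inner product with $\xi'$ is the difference of the two heights. Its support therefore has at least $g$ edges.

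Next, select each edge of $G$ independently with probability $\alpha$, and delete all edges over the selected ones. Each pair above stays connected with probability at most $(1-\alpha)^g$. Finally, delete the edges at every variable point that is still connected to another point over the same variable.

A surviving cycle would pass over distinct variables and have a non-zero projection. So no cycle survives, and more than $\epsilon h$ edges have been deleted. Taking expectations gives
$$\epsilon h<M(d+|E_2|)+\epsilon h/4+\epsilon h/4 .$$
Since $|E_2|=o(\ln n)=o(h)$, this proves (8).

We finish with a union bound. Ignoring heights, there are at most $nC_1^h$ choices for $\Gamma$ and its projection, where $C_1=C_1(j,l,M)$. Indeed, each is a connected subgraph with $jh$ edges in the bounded-degree graph obtained by replacing every node of $G$ with $lM$ copies. Each choice determines $W$.

Fix a choice satisfying (8), whose image has $b\le jh$ edges, and write $\gamma=\gamma_M$. On these edges, subtract independent uniform $[0,1]$ variables from $\xi$ and divide by $Q$. This gives a uniform point $u\in[0,1]^b$. If an admissible $\xi'\perp W$ exists, the orthogonal components of $u$ satisfy $|u_W|^2\le4\gamma^2b$ and $|u_{W^\perp}|^2\le b$. This has probability at most
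$$e^{2b}\int_{\mathbb R^b}e^{-|u_{W^\perp}|^2-|u_W|^2/(4\gamma^2)}du\le14^{b}(2\gamma)^d .$$
The total failure probability is thus at most
$$n\sum_{h\ge c_1\ln n/(j+1)}\big[C_114^j(2\gamma)^{\epsilon/(4M)}\big]^h ,$$
which tends to zero for a small enough $\gamma$ that does not depend on $Q$. ■

We can now fix the constants, in this order:
$$r=\lceil(36/\eta)^3\rceil,\qquad \mu=\frac{\eta^2}{4000jr},\qquad A=2^{r+1}l,\qquad B=\lceil A^{1/\epsilon}\rceil,$$
$$\gamma=\gamma_1,\qquad \nu=\frac\eta{2j}\big(1-(1+\epsilon)^{-\gamma/2}\big).$$
Choose $N$ with $(1-\nu)^N\le\mu$. This fixes the list size $L$ before $Q$ is chosen. Put $M=2(2L+1)^r$ and choose an integer $Q\ge\max(1/\gamma_1,1/\gamma_M)$. Finally, let $T=B^Q$ and define $p$ by $T^p=1+\epsilon$.

With $K=\kappa n$, these choices give
$$1\le\Phi_{av}^p\le1+\epsilon,\qquad T^{\gamma/2}\ge l,\qquad 2k(r+1)\le K .$$
From now on, $\xi$ is fixed and satisfies Lemma 1 for both 1-thin and $M$-thin sets. No further property of the random weights is used, so all that follows is uniform in the signal.

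### D. Accuracy of the Lists

Given a vector $e$, say that $v$ *captures* $a\in\partial v$ if $e_v\ne0$ and $|\Phi_{au}e_u|\le T^{-\gamma}|\Phi_{av}e_v|$ for all $u\in\partial a\setminus v$. The other terms in that check then have total magnitude at most $T^{-\gamma/2}|\Phi_{av}e_v|$.

**Lemma 2:** If $e$ has at most $K$ non-zero entries, then
$$\sum_{(v,a):\ v\text{ captures }a}|e_v|^p\ge\tfrac34\eta\|e\|,\qquad \tfrac12\eta\|e\|\le\|\Phi e\|\le2j\|e\| . \tag{9}$$

*Proof:* For each check $a$ adjacent to the support, let $v(a)$ maximize $|\Phi_{av}e_v|$. By (1),
$$\sum_a|e_{v(a)}|^p\ge\frac{1+\eta}{1+\epsilon}\|e\| .$$
If $a$ is not captured, the term of some $u\ne v(a)$ is within a factor $T^\gamma$ of the largest. Then $|e_u|^p\ge(1+\epsilon)^{-2}|e_{v(a)}|^p$. Raise $\xi_{au}$ by at most $\gamma Q$ to make the two magnitudes equal, and call the resulting labeling $\xi'$.

Apply (7) to the 1-thin function $f(v,\log_B|e_v|)=|e_v|^p$. It shows that uncaptured checks contribute at most $(1+\epsilon)^3\|e\|$ to the sum above. The first claim follows from $\frac{1+\eta}{1+\epsilon}-(1+\epsilon)^3\ge\frac34\eta$.

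A check captured by $v$ has $|(\Phi e)_a|\ge|e_v|/2$. Since $2^p\le1+\epsilon$, this gives the lower bound on $\|\Phi e\|$. The upper bound is the triangle inequality. ■

**Lemma 3:** If $\sigma=\Phi e+w$ and $e$ is $2k$-sparse, then $R_{\min}\le2j\mu\|e\|+(1+2j/\nu)\|w\|$.

*Proof:* We construct vectors $z^t$, supported within the support of $e$, whose entries lie in the lists of round $t$. Start with $z^0=0$.

Apply Lemma 2 to $e-z^t$. Each capturing variable $v$ picks a check $a$ that it captures and takes the value (3) computed from $z^t$. The other variables keep their values. An updated variable satisfies
$$|z_v^{t+1}-e_v|^p\le(1+\epsilon)^{-\gamma/2}|z^t_v-e_v|^p+|w_a|^p .$$
The capturing variables carry at least a fraction $\eta/(2j)$ of $\|z^t-e\|$, and no check is used twice. Thus $\|z^{t+1}-e\|\le(1-\nu)\|z^t-e\|+\|w\|$, and
$$\|z^N-e\|\le\mu\|e\|+\|w\|/\nu .$$
The point masses at $z^N$ satisfy (4). Every subset of the support expands by $1+\eta$, so the max-flow min-cut theorem provides flows satisfying (5) and (6). The objective at this point is $\|\Phi(e-z^N)+w\|$, and (9) gives the result. ■

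### E. Accuracy of the Linear Program

The local distributions need not come from a global one. We control them by comparing entropies at checks with entropies at variables.

Fix a feasible point and a $2k$-sparse vector $e$. Write $y_v=z_v-e_v$ and
$$D=\sum_vE|y_v|^p,\qquad R'=\sum_aE\Big|\sum_{v\in\partial a}\Phi_{av}y_v\Big|^p .$$

Let $q\in\{1,r\}$. At a variable, draw $q$ independent samples $z_v^1,\dots,z_v^q$ from $P_v$, and put $y_v^t=z_v^t-e_v$. At a check, draw $q$ independent samples from $P_a$. These induce samples with the correct law at each of its variables. Let $c$ be uniform on $\{0,1\}^q$, and put
$$Y_v=\sum_{t=1}^qc_ty_v^t .$$
With the samples fixed, link two possible values of $Y_v$ if they differ by at most $\tau$. Let $Y_v[\tau]$ be the connected cluster containing $Y_v$. Define
$$h_v(\tau)=H(Y_v[\tau]),\qquad h_a(\tau)=H\big((Y_v[\tau/\Phi_{av}])_{v\in\partial a}\big),$$
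where entropies are in bits and are taken over $c$ only. Averaging over the samples, set
$$H_v=E\int_0^\infty h_v(\tau)\,d(\tau^p),\qquad H_a=E\int_0^\infty h_a(\tau)\,d(\tau^p).$$
Clusters merge as $\tau$ grows. Hence $h_v$ and $h_a$ are non-increasing step functions, bounded by $q$ and eventually zero. A jump of size $b$ at $\tau$ contributes $b\tau^p$ to the integral.

**Lemma 4:** For $q\in\{1,r\}$,
$$\sum_aH_a\le\big(1+\tfrac\eta2\big)\sum_vH_v+2q^2R' .$$

*Proof:* Let $\tau_i=B^{i+\theta}$ for $i\in\mathbb Z$, with $\theta\in[0,1)$ fixed for now. Fix a check $a$ and its samples, and put $\rho=\sum_t|\sum_v\Phi_{av}y_v^t|$. We have
$$\int h_a\,d(\tau^p)\le\sum_i\tau_{i+1}^p\big(h_a(\tau_i)-h_a(\tau_{i+1})\big). \tag{10}$$
The terms with $\tau_i<2\rho$ total at most $q(2B\rho)^p\le2q\rho^p$. Averaged and summed over checks, they contribute at most $2q^2R'$.

Now suppose $\tau_i\ge2\rho$, and take any $v\in\partial a$. We claim that the clusters $Y_u[\tau_i/(A\Phi_{au})]$, $u\in\partial a\setminus v$, determine $Y_v[\tau_i/\Phi_{av}]$. Consider two values of $c$ on which all the former clusters agree. Each $\Phi_{au}Y_u$ changes by at most $2^q\tau_i/A\le\tau_i/(2l)$. The sum over the whole check changes by at most $\rho$. So $\Phi_{av}Y_v$ changes by at most $\tau_i$, which proves the claim.

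Put $\Delta(u,i)=h_u(\tau_i/A)-h_u(\tau_{i+1})$, which equals $H(Y_u[\tau_i/A]\mid Y_u[\tau_{i+1}])$. The claim and subadditivity of conditional entropy give
$$h_a(\tau_i)-h_a(\tau_{i+1})\le\sum_{u\in\partial a\setminus v}\Delta(u,i-\xi_{au}). \tag{11}$$

Let $f(u,i)=\tau_i^pE\Delta(u,i)$. Over all possible samples, the jumps of $h_u$ occur at numbers $|\sum_tb_ty_u^t|$ with $b_t\in\{0,\pm1\}$. There are at most $(2L+1)^r$ such numbers, and each lies in at most two intervals $(\tau_i/A,\tau_{i+1}]$. Thus $f$ has $M$-thin support.

For each $(a,i)$, use (11) with the $v$ that maximizes $f(v,i-\xi_{av})$. Since $\tau_{i+1}\le BT\tau_{i-\xi_{au}}$, (7) bounds the expected sum of the remaining terms in (10), over all checks, by
$$(BT)^p(1+\epsilon)\sum f .$$

Finally, average over $\theta$. A jump of $h_u$ at $\tau$ is counted in $\Delta(u,i)$ when $\tau/B\le\tau_i<A\tau$. On average there are $1+\log_BA\le1+\epsilon$ such indices, and each has $\tau_i^p\le A^p\tau^p$. So the average of $\sum f$ is at most $(1+\epsilon)A^p\sum_uH_u$. Since $A\le B\le T$, the overall factor is at most $(1+\epsilon)^5\le1+\eta/2$. ■

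**Lemma 5:** Every feasible point satisfies $D\le\frac1{24}\|e\|+40r\eta^{-2}R'$.

*Proof:* Let $F$ consist of the support of $e$ and all $v$ with $P_v(z_v\ne0)>1/r$. By (4), $|F|\le2k(r+1)\le K$. Put $D_0=\sum_{v\notin F}E|y_v|^p$. We bound $D_0$ using the flows, and then bound $D$ using the expansion of $F$.

First take $q=r$, and define
$$J_{v,t}=\int I\big(c_t;Y_v[\tau]\mid c_1,\dots,c_{t-1}\big)\,d(\tau^p),\qquad \psi_{v,t}(b)=E[J_{v,t}\mid z_v^t=b].$$
The chain rule gives $H_v=\sum_tEJ_{v,t}$. Since $\Phi_{av}\ge1$, the clusters defining $h_a(\tau)$ determine every $Y_v[\tau]$ with $v\in\partial a$. The chain rule therefore also gives $\int h_a\,d(\tau^p)\ge\sum_t\max_vJ_{v,t}$. Conditioning the $t$-th term on the $t$-th sample and using Jensen's inequality, we get
$$H_a\ge\sum_tE_{P_a}\max_{v\in\partial a}\psi_{v,t}(z_v)\ge\sum_t\sum_{\mathbf z}\sum_{v\in\partial a}\phi_{av}(\mathbf z)\psi_{v,t}(z_v),$$
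where the last step is (5). Summing over $a$ and applying (6) yields
$$\sum_aH_a\ge(1+\eta)\sum_v\Big(H_v-E\sum_{t:\,z_v^t=0}J_{v,t}\Big). \tag{12}$$

Fix the samples at $v$, and let $S=\{t:z_v^t=0\}$. The bits $c_t$ are independent, so conditioning on further bits can only increase the information about $c_t$. Hence
$$\sum_{t\in S}I\big(c_t;Y_v[\tau]\mid c_1,\dots,c_{t-1}\big)\le H\big(Y_v[\tau]\mid(c_t)_{t\notin S}\big).$$
Given the bits outside $S$, the value $Y_v$ ranges over an arithmetic progression with step $|e_v|$ and at most $r+1$ terms. The right side is thus at most $\Lambda=\log_2(r+1)$, and it vanishes for $\tau\ge|e_v|$. So the term subtracted in (12) is at most $\Lambda|e_v|^p$. Comparing (12) with Lemma 4 gives
$$\sum_vH_v\le\big(3\Lambda\|e\|+4r^2R'\big)/\eta .$$

For $v\notin F$ we have $y_v=z_v$. If exactly one sample is non-zero, with value $b$, then $\int h_v\,d(\tau^p)=|b|^p$. Therefore $H_v\ge r(1-1/r)^{r-1}E|y_v|^p\ge\frac r3E|y_v|^p$, and
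$$D_0\le\frac{9\Lambda}{\eta r}\|e\|+\frac{12r}\eta R' . \tag{13}$$

Now take $q=1$. Then $H_v=E|y_v|^p$ and $H_a\ge\max_{v\in\partial a}H_v$. Applying (1) on $F$, followed by Lemma 4, gives
$$(1+\eta)(D-D_0)\le\big(1+\tfrac\eta2\big)D+2R' .$$
Thus $D\le(3D_0+4R')/\eta$, and (13) implies
$$D\le\frac{27\Lambda}{\eta^2r}\|e\|+\frac{40r}{\eta^2}R' .$$
The first coefficient is at most $1/24$, because $\Lambda\le2r^{1/3}$ and $r\ge(36/\eta)^3$. ■

### F. Complexity and Convergence

**Lemma 6:** One iteration can be performed in $O(n\log n)$ operations.

*Proof:* Only Step 2 needs attention, and we may assume $\sigma\ne0$. Each list entry is a linear combination, with bounded coefficients, of entries of $\sigma$ within bounded distance. Therefore
$$\sum_a\max_{\mathbf z}\Big|\sigma_a-\sum_v\Phi_{av}z_v\Big|^p=O(\|\sigma\|). \tag{14}$$

We use the multiplicative weights method [2]. Given $O(n)$ affine inequalities whose values are bounded by a constant on a convex domain, it either certifies infeasibility or finds a point violating each by at most $\zeta$. It takes $O(\zeta^{-2}\log n)$ rounds. Each round minimizes a linear function on the domain and evaluates the inequalities.

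Our domain has one simplex for each distribution and one interval $[0,1]$ for each flow, so a round costs $O(n)$. Divide (4) by $n$, and add the inequality $R/\|\sigma\|\le b$, which is bounded by (14). The zero vector shows that $R_{\min}\le\|\sigma\|$. Trying $b=0,\zeta,2\zeta,\dots$ thus gives a point with violations at most $\zeta$ and $R\le R_{\min}+2\zeta\|\sigma\|$.

We now make this point exactly feasible. Coupling one coordinate at a time, change each $P_a$ by $O(\zeta)$ so that its marginals are exact. Then lower the flows by $O(\zeta)$ to restore (5).

To restore (4) and (6), use the following reference point. The $z_v$ are independent. With a small constant probability $\alpha$, each takes a uniformly chosen non-zero list value, if it has one, and otherwise it is zero. A check with exactly one non-zero neighbor gives that neighbor all its capacity. Choose $\alpha$ so that $\alpha\le k/n$ and $j(1-\alpha)^{l-1}\ge2$. This point satisfies (6) and the rescaled (4) with constant slack, so mixing it in with weight $O(\zeta)$ restores both.

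By (14), these repairs change $R$ by $O(\zeta)\|\sigma\|$. A small enough constant $\zeta$ gives the accuracy required in Step 2. ■

*Proof of Theorem 1:* Let $w'=w+\Phi(x-x_{[k]})$. For any $k$-sparse estimate $\hat x$, the vector $e=x_{[k]}-\hat x$ is $2k$-sparse and $\sigma=\Phi e+w'$. By Lemma 3 and (9), the point found in Step 2 has
$$R'\le R+\|w'\|\le4j\mu\|e\|+O(\|w'\|).$$
Lemma 5 and the choice of $\mu$ then give $D\le\frac1{12}\|e\|+O(\|w'\|)$.

In Step 3, comparison with an independent copy of $z_v$ gives $E|z_v-\hat z_v|^p\le2E|y_v|^p$. Hence $\|\hat z-e\|\le3D$. Keeping the $k$ largest entries at most doubles the distance to the $k$-sparse vector $x_{[k]}$. The new error therefore satisfies
$$\|e^{\rm new}\|\le6D\le\tfrac12\|e\|+O(\|w'\|). \tag{15}$$
Since $\|w'\|\le\|w\|+2j\|x-x_{[k]}\|$, iterating (15) and using Lemma 6 proves (a).

For (b), let $|x_{(1)}|\ge|x_{(2)}|\ge\cdots$ be the ordered magnitudes of $x$. The decoder works in phases. Each phase starts by replacing $\hat x$ with the least-squares fit on its current support $U$. If the residual vanishes, the decoder stops, and $\hat x=x$ by (9).

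Suppose that, in phase $i$, the set $U$ contains the positions of the $i-1$ largest entries. Let $x'$ be the part of $x$ outside $U$. The fit satisfies $\|\Phi(\hat x-x)\|_2\le\|\Phi x'\|_2$. Every $u\in\mathbb R^m$ has $\|u\|_2^p\le\|u\|\le m\|u\|_2^p$, so (9) gives
$$\|\hat x-x\|\le(4jmk/\eta)\,|x_{(i)}|^p .$$
If $x_{(i)}=0$, the decoder stops. Otherwise it runs $\lceil\log_2(4jmk/\eta)\rceil+1$ iterations. By (15), we then have $\|\hat x-x\|<|x_{(i)}|^p$, so the new support contains the positions of the $i$ largest entries. At most $k+1$ phases are needed. ■

### G. Caveats

The result is asymptotic. The list size, the range of the weights and $1/p$ are independent of $n$, but they grow extremely fast with $l$ and $1/\eta$. The decoder is not practical as stated. Since $p$ is very small, Theorem 1(a) is also much weaker than an $\ell_1$ or $\ell_2$ stability guarantee.

The theorems concern the weights (2) and the decoder of Section III-B. They make no claim about unit or Gaussian weights, or about LM1. We do not give an efficient test that a sampled matrix is good. As in [18], the signal must be sparse in the sampling basis.

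## IV. Conclusion

The stopping set exponent $2/j$ does not limit efficient uniform reconstruction with LDPC codes over the real numbers. With widely spread weights, a locally sparse graph that expands by any fixed factor greater than one supports polynomial-time recovery of all signals with sparsity proportional to the size of its expanding sets. Random regular graphs then attain the optimal oversampling exponent $1/(j-1)$ for every fixed $j\ge3$. It remains open whether the logarithmic gap can be closed, and whether the same exponent can be reached efficiently with weights of moderate range.
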